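# Indefinite Kernel Learning with Strongly Mixing Samples: A Trace Class Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when regression with a bounded continuous indefinite kernel can be learned from α-mixing samples. Suppose the singular values of the kernel integral operator are bounded by a given sequence. If this sequence is summable, the coefficient regularized kernel network converges uniformly over the class under every mixing rate. If it is not, the minimax risk over all algorithms stays bounded away from zero, however fast the mixing, and already for the kernel $\cos(xu)$. No such threshold exists for independent or absolutely regular samples. Under geometric mixing we also obtain exact minimax rates, and show that the required sample size grows like the logarithm of the trace norm.

**Keywords:** Indefinite kernel; kernel network; α-mixing; trace class; minimax lower bound.

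## 1 Introduction

The purpose of this paper is to decide which spectral conditions on an indefinite kernel make learning from dependent data possible, by any algorithm.

Let $X$ be a Borel subset of a Euclidean space. Let $\rho$ be a probability measure on $Z=X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. We observe $z_i=(x_i,y_i)$, $1\le i\le m$, each with law $\rho$, and measure errors in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. A *kernel* is any continuous function $K:X\times X\to[-1,1]$. The associated kernel network is
$$f_{\mathbf z}=\frac1m\sum_{j=1}^m\hat c_jK(\cdot,x_j),\qquad 
\hat c=\arg\min_{c\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\Big(y_i-\frac1m\sum_{j=1}^mc_jK(x_i,x_j)\Big)^2+\frac\lambda m\sum_{j=1}^mc_j^2. \tag{1.1}$$

We use two measures of dependence between $(z_1,\dots,z_i)$ and $(z_{i+k},z_{i+k+1},\dots)$, both maximized over $i$. The *α-mixing* coefficient $\alpha_k$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A,B$ determined by the two blocks. The coefficient of *absolute regularity* $\bar\alpha_k$, also called the β-mixing coefficient, is the total variation distance between their joint law and the product of their laws. Thus $\alpha_k\le\bar\alpha_k$.

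For independent samples, Sun and Wu [12] proved learning rates for (1.1) with an arbitrary kernel. For α-mixing samples [13] they used the *Kernel Condition* of Wu [15],
$$\sup_x\sum_l\sigma_l\varphi_l(x)^2<\infty,\qquad \sup_x\sum_l\sigma_l\psi_l(x)^2<\infty,$$
where $(\sigma_l,\varphi_l,\psi_l)$ is the singular system of the integral operator $L_K$. They noted that it was unclear how to adapt the analysis of general kernels to dependent sampling. The same condition underlies the later optimal rates for independent samples [5, 8]. Random feature analysis [11] avoids it, but takes the centers independent of the data.

The Kernel Condition implies $\sum\sigma_l<\infty$. We prove that this summability is exactly what α-mixing requires. Given bounds $\sigma_l\le s_l$, the usual prior condition of order $\beta$, and any positive mixing rate, **the minimax risk tends to zero if and only if $\sum s_l<\infty$.** So the rates of [12] have no extension to α-mixing, for (1.1) or for any other algorithm.

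The transition is abrupt. For geometric mixing, $s_l=l^{-\nu}$ with $\nu>\frac12$, and $1-\frac1{2\nu}<\beta\le2$, the minimax squared error is of order
$$\Big(\frac{\log m}{m}\Big)^{\frac{2\nu\beta}{2\nu\beta+1}}\quad\text{if }\nu>1,\qquad\qquad 1\quad\text{if }\nu\le1 .$$
Under absolute regularity the first formula holds for all $\nu>\frac12$. Positive definite kernels are always of trace class, so the obstruction is specific to indefinite kernels.

The upper bounds use blocking [16], a Hilbert space covariance inequality [2], and Rudelson's inequality [10]. The main lower bound builds on two known ideas. Maximal correlation does not increase under independent products, which is a standard way to separate mixing conditions [9]. Secret sharing [7] and conditional disclosure of secrets [4] allow information to be revealed by some pairs of points and concealed from others. Additional hypotheses on the kernel also appear in the theory of U-statistics under α-mixing [3].

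Section 2 describes the structure of trace class kernels. Section 3 treats the empirical operators, and Section 4 bounds the error of (1.1). Section 5 proves the lower bounds. Section 6 states the dichotomy and the learning rates.

## 2 Structure of trace class kernels

Let $L_Kf=\int K(\cdot,u)f(u)\,d\rho_X(u)$ have singular value decomposition $\sum_l\sigma_l\varphi_l\otimes\psi_l$, with the $\sigma_l>0$ non-increasing. We use the continuous versions $\varphi_l=\sigma_l^{-1}L_K\psi_l$ and $\psi_l=\sigma_l^{-1}L_K^*\varphi_l$. Bessel's inequality gives, for every $x$,
$$\sum_l\sigma_l^2\varphi_l(x)^2\le1,\qquad \sum_l\sigma_l^2\psi_l(x)^2\le1. \tag{2.1}$$
Put $\Lambda=\max\{1,\sum_l\sigma_l\}$, $\mathbf a(x)=(\sqrt{\sigma_l}\varphi_l(x))_l$ and $\mathbf b(x)=(\sqrt{\sigma_l}\psi_l(x))_l$.

**Lemma 2.1.** *Suppose $\Lambda<\infty$. For each $R\ge1$ there is a Borel set $X_R$ with $\rho_X(X_R)\ge1-2\Lambda/R$ such that, for all $x,u\in X_R$,*
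$$\|\mathbf a(x)\|^2\le R,\qquad\|\mathbf b(u)\|^2\le R,\qquad K(x,u)=\langle\mathbf a(x),\mathbf b(u)\rangle_{\ell^2}.$$

*Proof.* The set $\{\|\mathbf a\|^2\le R,\ \|\mathbf b\|^2\le R\}$ is closed in $X$, and has measure at least $1-2\Lambda/R$ by Markov's inequality. Let $X_R$ be the support of the restriction of $\rho_X$ to it.

On $X_R$ the maps $\mathbf a,\mathbf b$ are bounded and coordinatewise continuous, hence weakly continuous. So $\langle\mathbf a(x),\mathbf b(u)\rangle-K(x,u)$ is separately continuous on $X_R^2$. It vanishes almost everywhere, since the singular expansion converges to $K$ in $L^2$. Continuity in $u$ shows that for almost every $x$ it vanishes for all $u$. Continuity in $x$ then shows that it vanishes everywhere. □

Say that a measurable function $H(z,z')$ has **size** $h$ if $|H|\le h$ and, for every $R\ge1$, there are measurable maps $\xi,\eta$ into a separable Hilbert space with
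$$H(z,z')=\langle\xi(z),\eta(z')\rangle\quad(x,x'\in X_R),\qquad \sup\|\xi\|\,\sup\|\eta\|\le hR.$$
When $\Lambda=\infty$ we require only $|H|\le h$. By Lemma 2.1, $K(x,x')$ and $K(x',x)$ have size 1. Sizes add under sums. Multiplication by a bounded function of one variable multiplies the size by its supremum norm.

For $0<\lambda\le1$ let $N=\#\{l:\sigma_l^2>\lambda\}$, $\Phi=(\varphi_l)_{l\le N}$ and $\Psi=(\psi_l)_{l\le N}$. Define
$$K^\flat(x,u)=\sum_{l\le N}\sigma_l\varphi_l(x)\psi_l(u),\qquad K^\sharp=K-K^\flat,\qquad \mathcal N(\lambda)=1+\sum_l\min\{1,\sigma_l^2/\lambda\}.$$

**Lemma 2.2.** *For all $x,u\in X$:*

(i) *$|\Phi(x)|^2,|\Psi(x)|^2\le1/\lambda$, and $N\le\min\{1/\lambda,\mathcal N(\lambda)\}$;*

(ii) *$|K^\flat(x,u)|\le|\Phi(x)|$, and $K^\sharp$ has size $2\lambda^{-1/2}$;*

(iii) *$\|K^\sharp(\cdot,u)\|_\rho\le1$, $\|L_{K^\sharp}\|^2\le\lambda$, and $\iint (K^\sharp)^2d\rho_Xd\rho_X\le\lambda\mathcal N(\lambda)$.*

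*Proof.* Parts (i) and (ii) follow from (2.1) and $K^\flat(x,u)=\langle\Phi(x),(\sigma_l\psi_l(u))_{l\le N}\rangle$. For (iii), $K^\flat(\cdot,u)$ is the orthogonal projection of $K(\cdot,u)$ onto the span of $\varphi_1,\dots,\varphi_N$, and $L_{K^\sharp}$ has singular values $\sigma_l$, $l>N$. □

## 3 Empirical operators under dependent sampling

We use the following covariance inequality [2]; see also [13, Lemma 3.1].

**Lemma 3.1.** *Let $\xi,\eta$ be bounded random variables in a separable Hilbert space, determined by $(z_j)_{j\le i}$ and $(z_j)_{j\ge i+q}$ respectively. Then*
$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le15\alpha_q\|\xi\|_\infty\|\eta\|_\infty .$$

Dependence will enter our estimates only through
$$\epsilon_{q,r}=\min\big\{\bar\alpha_q,\ \Lambda\alpha_q^{1/(r+1)}\big\},$$
where the second entry is omitted if $\Lambda=\infty$. Groups of times $I_1,I_2,\dots$ are *$q$-separated* if $\min I_{j+1}-\max I_j\ge q$. We write $\tilde{\mathbb E}$ for expectation when the groups keep their laws but are made independent.

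**Proposition 3.2.** *Let $\Pi=\prod_{e=1}^rH_e(z_{i_e},z_{j_e})$, where each $H_e$ has size $h$ and the times lie in $q$-separated groups. Then*
$$|\mathbb E\Pi-\tilde{\mathbb E}\Pi|\le38\,r\,h^r\epsilon_{q,r}.$$

*Proof.* At most $2r$ groups matter. Make them independent one at a time, starting with the last. Each step changes the law by at most $\bar\alpha_q$ in total variation, which gives the bound $4rh^r\bar\alpha_q$.

Now let $\Lambda<\infty$. Multiply $\Pi$ by the indicator that all its input points lie in $X_R$. This changes each of the two expectations by at most $4rh^r\Lambda/R$.

At the step that detaches $I_j$, condition on the later groups, which are already independent. Take the tensor product of the factorizations of those $H_e$ joining $I_j$ to earlier groups. Every other factor is a scalar depending on only one side. The truncated product thus has the form $\langle\xi,\eta\rangle$ of Lemma 3.1, with $\|\xi\|_\infty\|\eta\|_\infty\le(hR)^r$. Hence
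$$|\mathbb E\Pi-\tilde{\mathbb E}\Pi|\le rh^r(8\Lambda/R+30\alpha_qR^r).$$
Take $R=(\Lambda/\alpha_q)^{1/(r+1)}$, or let $R\to\infty$ if $\alpha_q=0$. □

For a function $H$ put
$$D(z')=\frac1m\sum_{i=1}^mH(z_i,z'),\qquad \Delta(H)^2=\frac1m\sum_{j=1}^mD(z_j)^2+\int D^2d\rho .$$

**Proposition 3.3.** *Suppose $H$ has size $h$, $|H(z,z')|\le\omega(z)$, and $\int H(z,z')\,d\rho(z)=0$ for every $z'$. Then, with an absolute constant $C$, for every $q\ge1$,*
$$\mathbb E\Delta(H)^2\le C\Big(\frac qm\|H\|_{L^2(\rho\otimes\rho)}^2+\frac{q^2}{m^2}\|\omega\|_{L^2(\rho)}^2+h^2\epsilon_{q,2}\Big).$$

*Proof.* Replace $z_{m+1},z_{m+2},\dots$ by independent points, which does not increase the mixing coefficients. Then $\mathbb E\int D^2d\rho=\mathbb ED(z_{m+1})^2$, so it suffices to bound $\mathbb ED(z_j)^2$ for each $j$.

The terms with $|i-j|<q$ contribute at most $2q\|\omega\|/m$ to the $L^2$ norm of $D(z_j)$. Square the sum of the other terms, and apply Proposition 3.2 to $\Pi=H(z_i,z_j)H(z_{i'},z_j)$.

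If $|i-i'|\ge q$, the three times are $q$-separated and $\tilde{\mathbb E}\Pi=0$. Otherwise $\{i,i'\}$ and $\{j\}$ are $q$-separated, and $|\tilde{\mathbb E}\Pi|\le\|H\|^2_{L^2(\rho\otimes\rho)}$ by Cauchy–Schwarz. There are at most $2qm$ pairs of this second kind. □

For sharp rates we need the moment form of Rudelson's inequality [10].

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_k\|^2\le B$ and $\Sigma=\mathbb E\xi_k\otimes\xi_k$. For $p\ge\max\{2,\log n\}$,*
$$\Big(\mathbb E\Big\|\sum_k\xi_k\otimes\xi_k-n\Sigma\Big\|^p\Big)^{1/p}\le C\big(\sqrt{pnB\|\Sigma\|}+pB\big).$$

Indeed, call the left side $E$. Symmetrization and the noncommutative Khintchine inequality, applied in the span of the $\xi_k$, give $E\le C\sqrt{pB(E+n\|\Sigma\|)}$.

Give $\mathbb R^m$ the inner product $\langle c,d\rangle=\frac1m\sum c_jd_j$. Define
$$Sf=(f(x_i))_{i\le m},\qquad Tc=\frac1m\sum_jc_jK(\cdot,x_j),\qquad A=ST.$$
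Then $\|T\|,\|A\|\le1$. Define $T^\flat,T^\sharp,A^\flat,A^\sharp$ in the same way from $K^\flat,K^\sharp$. We consider the condition
$$\epsilon_{q,r}\le B_0e^{-\gamma q/(r+1)}\quad\text{for all }q,r\ge1. \tag{3.1}$$
It holds if $\Lambda<\infty$ and $\alpha_q=O(e^{-\gamma q})$. It also holds for every kernel if $\bar\alpha_q=O(e^{-\gamma q})$.

**Proposition 3.5.** *Assume (3.1). There are $C_0,C$, depending only on $B_0,\gamma$, with the following property. If $m\ge3$ and $C_0(\log m)^4/m\le\lambda\le1$, then with probability at least $1-6m^{-3}$,*
$$\|Td\|_\rho^2\le C(\|Ad\|^2+\lambda\|d\|^2)\quad\text{for all }d\in\mathbb R^m. \tag{3.2}$$

*Proof.* Let $p=\lceil\log m\rceil$ and $q=\lceil C_1(\log m)^3\rceil$, where $C_1\ge4$ is fixed below. By then taking $C_0$ large, we ensure that $q\le m/4$ and that $m\lambda/(qp)$ exceeds any prescribed constant.

Split $\{1,\dots,m\}$ into residue classes modulo $2q$. Each has between $m/(4q)$ and $m/q$ elements. For classes $J,J'$ consider
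$$Y_1=2e^3\Big(\frac1{|J|}\sum_{i\in J}\Phi(x_i)\Phi(x_i)^\top-I\Big),\qquad
Y_2=\frac{q}{C_2m\lambda}\sum_{j\in J}K^\sharp(\cdot,x_j)\otimes K^\sharp(\cdot,x_j),$$
$$Y_3=\frac q{C_2m\sqrt\lambda}\big[K^\sharp(x_i,x_j)\big]_{i\in J,\,j\in J'}.$$
For $Y_1,Y_2$ use singleton groups. For $Y_3$ put times of $J\cup J'$ at distance less than $q$ in the same group. The groups are $q$-separated, and each contains at most one row index and one column index.

*Independent groups.* We claim that $\tilde{\mathbb E}\|Y_k\|^{2p}\le1$ for a large absolute constant $C_2$. For $Y_1$ and $Y_2$ this follows from Lemmas 2.2 and 3.4.

For $Y_3$, add independent points so that each group has both a row and a column. It suffices to bound $M=[K^\sharp(u_k,u'_{k'})]_{k,k'\le n}$, where the pairs $(u_k,u_k')$ are independent and $m/(4q)\le n\le2m/q$. The diagonal of $M$ has norm at most $2\lambda^{-1/2}\le2n\sqrt\lambda$.

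The off-diagonal part is four times the average of $[\delta_k(1-\delta_{k'})M_{kk'}]$ over $\delta\in\{0,1\}^n$. For fixed $\delta$, the row and column points that occur are all independent. By Minkowski's inequality it therefore suffices to treat the matrix $M'$ in which all $2n$ points are independent.

Given the column points, the rows of $M'$ are i.i.d. Their second moment matrix has norm
$$S_1=\Big\|\sum_kK^\sharp(\cdot,u_k')\otimes K^\sharp(\cdot,u_k')\Big\|.$$
By (2.1), their squared Euclidean length is at most
$$S_2=2n+2\Big\|\sum_k\Psi(u_k')\Psi(u_k')^\top\Big\|.$$
Lemma 3.4 bounds the conditional expectation of $\|M'\|^{2p}$ by $C^p(nS_1+pS_2)^p$. It also gives $\|S_1\|_{L^p}\le Cn\lambda$ and $\|S_2\|_{L^p}\le Cn$, since $p\le n\lambda$. Hence $\mathbb E\|M'\|^{2p}\le(Cn^2\lambda)^p$, which proves the claim.

*Dependent groups.* Each $\operatorname{tr}(Y_k^*Y_k)^p$ is a constant plus a linear combination of products of at most $2p$ factors. The factors are values of
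$$\langle\Phi(x),\Phi(x')\rangle,\qquad\langle K^\sharp(\cdot,x),K^\sharp(\cdot,x')\rangle_\rho,\qquad K^\sharp(x,x').$$
These have size at most $2m$, and the absolute values of the coefficients sum to at most $m^{Cp}$. By Proposition 3.2, the two expectations of the trace differ by at most $m^{C'p}\epsilon_{q,2p}$, with $C'$ absolute. By (3.1), a large $C_1$ makes this at most 1.

Each $Y_k$ has rank at most $m$, so $\mathbb E\|Y_k\|^{2p}\le m+1$. Thus $P(\|Y_k\|>e^3)\le2m^{-5}$. Take a union bound over at most $3m^2$ operators and reassemble the classes. With probability at least $1-6m^{-3}$,
$$\frac1m\sum_i\Phi(x_i)\Phi(x_i)^\top\succeq\frac12I,\qquad \|T^\sharp\|+\|A^\sharp\|\le C\sqrt\lambda .$$
On this event,
$$\|Td\|_\rho\le\sqrt2\,\|A^\flat d\|+\|T^\sharp d\|_\rho\le\sqrt2\,\|Ad\|+C\sqrt\lambda\,\|d\|.\qquad\square$$

## 4 Error analysis

### 4.1 Approximation error

We use the prior condition of [13], normalized as follows.

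**Prior Condition.** $f_\rho=(L_KL_K^*)^{\beta/2}g_\rho$ with $\|g_\rho\|_\rho\le1$ and $\beta>0$.

Since $\|L_K\|\le1$, the condition for $\beta>2$ implies the one for $\beta=2$. Throughout this section we assume it with $\beta\le2$.

Put $g_\lambda=L_K^*(\lambda I+L_KL_K^*)^{-1}f_\rho$ and $f_\lambda=L_Kg_\lambda$. Then $\lambda g_\lambda=L_K^*(f_\rho-f_\lambda)$ pointwise. This identity and the spectral theorem give, for $0<\lambda\le1$,
$$\|f_\lambda-f_\rho\|_\rho^2\le\lambda^\beta,\qquad\|g_\lambda\|_\rho^2\le1+\lambda^{\beta-1},\qquad\|f_\lambda\|_\infty\le\|g_\lambda\|_\rho\le\|g_\lambda\|_\infty\le\lambda^{-1}. \tag{4.1}$$

### 4.2 Sample error

Let $c^*=Sg_\lambda$ and $d=\hat c-c^*$. The normal equation of (1.1) gives
$$\|Ad\|^2+\lambda\|d\|^2=\langle\mathbf y-Ac^*,Ad\rangle-\lambda\langle c^*,d\rangle. \tag{4.2}$$
The following functions have mean zero in $z$ and size at most $4/\lambda$:
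$$\begin{aligned}
H_1&=(y-f_\lambda(x))K(x,x')-\lambda g_\lambda(x'),& H_2&=g_\lambda(x)K(x',x)-f_\lambda(x'),\\
H_3&=(y-f_\rho(x))K^\sharp(x,x'),& H_4&=(y-f_\rho(x))\langle\Phi(x),\Phi(x')\rangle .
\end{aligned}$$
Write $\Delta_k=\Delta(H_k)$. By the definition of $\Delta_2$,
$$\|Ac^*-Sf_\lambda\|\le\Delta_2,\qquad \|f_{\mathbf z}-f_\lambda\|_\rho\le\|Td\|_\rho+\Delta_2. \tag{4.3}$$

**Theorem 4.1.** *For $0<\lambda\le1$ and $1\le q\le m$, with an absolute constant $C$,*
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\Big(\lambda^\beta+\lambda^{-4}\Big(\frac qm+\epsilon_{q,2}\Big)\Big).$$

*Proof.* The right side of (4.2) equals
$$\langle A^*(\mathbf y-Sf_\lambda)-\lambda c^*,d\rangle+\langle Sf_\lambda-Ac^*,Ad\rangle,$$
which is at most $(\Delta_1+\Delta_2)\|d\|$. Hence $\|Td\|_\rho\le\|d\|\le(\Delta_1+\Delta_2)/\lambda$. Now use (4.1), (4.3) and Proposition 3.3 with $h=\omega=4/\lambda$. □

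**Theorem 4.2.** *Assume (3.1). There are $C_0,C$, depending only on $B_0,\gamma$, such that for $m\ge3$ and $C_0(\log m)^4/m\le\lambda\le1$,*
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\Big(\lambda^\beta+\frac{\mathcal N(\lambda)\log m}{m}\Big).$$

*Proof.* We have $\lambda\langle c^*,d\rangle=\langle f_\rho-f_\lambda,Td\rangle_\rho$. Split $A=A^\flat+A^\sharp$. Since $T^\flat d$ is an orthogonal projection of $Td$,
$$\langle\mathbf y-Sf_\rho,Ad\rangle\le\Delta_4\|Td\|_\rho+\Delta_3\|d\|.$$
Insert these facts in (4.2) and use (4.3). On the event (3.2) we obtain
$$\|f_{\mathbf z}-f_\lambda\|_\rho\le C\big(\Delta_4+\lambda^{-1/2}\Delta_3+\Delta_2+\|S(f_\rho-f_\lambda)\|+\|f_\rho-f_\lambda\|_\rho\big).$$
The last two terms have second moments at most $\lambda^\beta$.

Choose $q=O(\log m)$ with $\epsilon_{q,2}\le m^{-4}$. Enlarging $C_0$, we have $q\le m\lambda$. Apply Proposition 3.3 with the following bounds, which come from Lemma 2.2 and (4.1).

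| Function | Bound on its squared $L^2$ norm | Envelope $\omega(z)$ |
|---|---|---|
| $H_2$ | $\Vert g_\lambda\Vert_\rho^2$ | $\lvert g_\lambda(x)\rvert+\Vert g_\lambda\Vert_\rho$ |
| $H_3$ | $4\lambda\mathcal N(\lambda)$ | $2+2\lvert\Phi(x)\rvert$ |
| $H_4$ | $4N$ | $2\lambda^{-1/2}\lvert\Phi(x)\rvert$ |

Since $\int|\Phi|^2d\rho_X=N$, this gives
$$\mathbb E\big(\Delta_4^2+\lambda^{-1}\Delta_3^2+\Delta_2^2\big)\le C\big(q\mathcal N(\lambda)/m+\lambda^\beta\big).$$
Finally, comparison with $c=0$ in (1.1) gives $\|f_{\mathbf z}\|_\rho^2\le1/\lambda\le m$. So the complement of (3.2) contributes $O(m^{-2})$. □

## 5 Lower bounds

Fix $\beta>0$, a non-increasing sequence $s_l\in(0,1]$, and a positive sequence $a_k\to0$. Let $\mathcal P(K)$ be the class of stationary sequences $(z_i)$ that satisfy the Prior Condition and
$$\sigma_l\le s_l\ \text{ for all }l,\qquad\alpha_k\le a_k\ \text{ for all }k.$$
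Define
$$\mathcal R_m(K)=\inf_{\hat f}\sup_{\mathcal P(K)}\mathbb E\|\hat f-f_\rho\|_\rho^2,\qquad\mathcal R_m=\sup_{X,K}\mathcal R_m(K).$$
The infimum is over all possibly randomized estimators based on $z_1,\dots,z_m$. They may use $K,s,a,\beta$, but do not know $\rho_X$. Let $\bar{\mathcal R}_m\le\mathcal R_m$ be the same quantity with the constraint $\bar\alpha_k\le a_k$.

### 5.1 Non-summable singular values

The construction has three parts. We first trap a rapidly mixing sample in a small cell. We then build a kernel with small singular values that vanishes within cells. Finally, we encode the inputs so that a sample confined to a cell reveals nothing about the label of a point outside it.

For a stationary Markov chain with transition operator $P$, let $\|P^k\|_0$ be the norm of $P^k$ on mean zero $L^2$ functions. The Markov property gives $\alpha_k\le\|P^k\|_0$. For a finite or countable product of independent chains, $\|P^k\|_0$ is the supremum of the corresponding norms of the factors. This follows by splitting each factor's $L^2$ space into constants and mean zero functions.

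**Lemma 5.1.** *For each $m$ there are integers $M$ and $Q\ge3$ with the following property. For any finite sets $\Xi_1,\dots,\Xi_Q$, there is a stationary chain $(v_t)$ with uniform marginal on*
$$V=\prod_{j=1}^Q\big(\{1,\dots,M\}\times\Xi_j\big)$$
*such that $\|P^k\|_0\le a_k$ for all $k$. Moreover, with probability at least $3/4$, the points $v_1,\dots,v_m$ lie in one cell. Here a* cell *is a subset of $V$ obtained by fixing one $\Xi_j$-coordinate.*

*Proof.* Choose $M\ge m$ with $1/M\le\min_{k\le m}a_k$. Define a chain $(c_t,\xi_t)$ on one factor as follows. The $c_t$ are independent and uniform. If $c_{t+1}=c_t+1\le m$, put $\xi_{t+1}=\xi_t$. Otherwise draw $\xi_{t+1}$ afresh and uniformly. The uniform law is stationary.

For a mean zero function $h$, let $h_0(c,\xi)$ be $h(c,\xi)$ minus its average over $\xi$. Direct computation and induction give
$$P^kh(c,\xi)=M^{-k}\mathbf 1\{c+k\le m\}\,h_0(c+k,\xi).$$
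So $\|P^k\|_0\le1/M$ for all $k\ge1$, and $\|P^k\|_0=0$ for $k\ge m$.

With probability $M^{-m}$ we have $c_t=t$ for $1\le t\le m$, and then $\xi_1=\dots=\xi_m$. Take $Q\ge3$ independent factors, with $(1-M^{-m})^Q\le1/4$. □

The next lemma is where non-summability is used.

**Lemma 5.2.** *Let $1=t_1\ge t_2\ge\dots>0$ and $\sum t_l=\infty$. The sets $\Xi_j$ can be chosen with $|\Xi_j|\ge4$ so that there is a symmetric $W:V\times V\to[0,3]$ with these properties: $W(v,v')=0$ whenever $v,v'$ share a cell, $L_W1=1$, and $\sigma_l(L_W)\le t_l$ for all $l$.*

*Proof.* Start from $W_0=1$. Suppose $W_{j-1}$ has been defined on $\Xi_1\times\dots\times\Xi_{j-1}$, has rank $D$, and satisfies the singular value bounds. Monotonicity gives $\sum_it_{D(1+iQ)}=\infty$. So there are weights $w_1,\dots,w_n$ with
$$0\le w_i\le t_{D(1+iQ)},\qquad\sum_iw_i=1.$$
Put $\Xi_j=\{0,\dots,Q\}^n$ and
$$U_j(\xi,\xi')=\Big(1+\frac1Q\Big)\sum_{i=1}^nw_i\mathbf 1\{\xi^i\ne\xi'^i\},\qquad W_j=W_{j-1}\otimes U_j .$$
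The operator of $U_j$ has eigenvalue 1 on constants. It has eigenvalue $-w_i/Q$ on the $Q$-dimensional space of mean zero functions of $\xi^i$. It vanishes on the orthogonal complement of these spaces.

List the singular values of $W_j$ as follows: first the $D$ values of $W_{j-1}$, then for each $i$ a block of $DQ$ values, each at most $w_i$. The $i$th block ends at position $D(1+iQ)$. Thus the entry in position $l$ is at most $t_l$, and this remains true after decreasing rearrangement.

Take $W=W_Q$. It is bounded by $(1+1/Q)^Q<3$, and it vanishes within cells because $U_j(\xi,\xi)=0$. □

**Proposition 5.3.** *Suppose $\sum s_l=\infty$ and fix $m$. There are a finite set $X_\circ$, a symmetric kernel $K_\circ$ on it with $|K_\circ|\le s_2$, and a finite family of stationary input sequences indexed by $\theta$. These sequences are injective images of one finite chain with $\|P^k\|_0\le a_k$. There are also functions $g_\theta$ with values in $\{0,\pm1\}$ such that:*

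(i) *for every $\theta$, $\sigma_l(L_{K_\circ})\le s_l/6$ and $L_{K_\circ}^2g_\theta=(s_2/6)^2g_\theta$;*

(ii) *for uniformly random $\theta$, every estimator $\hat g$ based on $(x_t,g_\theta(x_t))_{t\le m}$ has $\mathbb E\|\hat g-g_\theta\|_\rho^2\ge1/4$.*

*Proof.* Apply Lemmas 5.1 and 5.2 with $t_l=s_{2l}/s_2$.

*Encoding.* The parameter $\theta$ consists of a sign $\theta_{B,u}$ for every cell $B$ and every $u\in V\setminus B$. Call this coordinate *hidden from $v$* if $v\in B\cup\{u\}$. Let $\pi_\theta(v)$ consist of $v$ and all coordinates of $\theta$ not hidden from $v$. Put
$$F_\theta(v)=\prod_{(B,u):\,u=v}\theta_{B,u},\qquad G_\theta(v)=\prod_{(B,u):\,v\in B}\theta_{B,u}.$$

We claim that $F_\theta(v)G_\theta(v')W(v,v')$ is determined by $\pi_\theta(v)$ and $\pi_\theta(v')$. We may assume that $v,v'$ share no cell, since otherwise the product is zero. In particular $v\ne v'$. A coordinate hidden from both then has one of two forms:

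- $(B,v)$ with $v'\in B$, which occurs in both $F_\theta(v)$ and $G_\theta(v')$ and cancels;
- $(B,v')$ with $v\in B$, which occurs in neither product.

This proves the claim.

Let $X_\circ$ be the set of all pairs $(\pi_\theta(v),\tau)$ with $\tau\in\{0,1\}$. By the claim, there is a single symmetric kernel such that, for every $\theta$,
$$K_\circ\big((\pi_\theta(v),0),(\pi_\theta(v'),1)\big)=\frac{s_2}3F_\theta(v)G_\theta(v')W(v,v').$$
Set all entries not prescribed by this formula and symmetry to zero. With independent fair bits $\tau_t$, put
$$x_t=(\pi_\theta(v_t),\tau_t),\qquad g_\theta(\pi_\theta(v),\tau)=F_\theta(v)\mathbf 1\{\tau=0\}.$$

*Proof of (i).* Multiplication by $F_\theta$ or $G_\theta$ is unitary. So the singular values of $L_{K_\circ}$ are the numbers $(s_2/6)\sigma_l(L_W)\le s_{2l}/6$, each taken twice. Since $L_W1=1$, the operator interchanges $g_\theta$ and $G_\theta\mathbf 1\{\tau=1\}$, up to the factor $s_2/6$.

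*Proof of (ii).* Let $(v_*,\tau_*)$ be an independent uniform point, with encoding $x_*$. Cells have measure at most $1/4$. Hence, with probability at least $\frac34\cdot\frac34\cdot\frac12>\frac14$, we have $\tau_*=0$ and some cell $B$ contains $v_1,\dots,v_m$ but not $v_*$.

Condition on such an outcome of the $v$'s and $\tau$'s, which are independent of $\theta$. Reversing $\theta_{B,v_*}$ leaves $x_1,\dots,x_m,x_*$ and all the observed labels unchanged, but reverses $g_\theta(x_*)$. The conditional mean of $(\hat g(x_*)-g_\theta(x_*))^2$ is therefore at least 1. □

**Theorem 5.4.** *Suppose $\sum s_l=\infty$.*

(1) *For $K(x,u)=\cos(xu)$ on $\mathbb R$, we have $\mathcal R_m(K)\ge\frac14(s_2/6)^{2\beta}$ for every $m$.*

(2) *For every positive sequence $r_m\to0$ there is a symmetric continuous kernel $K$ on $[0,1]$ with the following property. For any estimators $\hat f_m$, some single noise-free process in $\mathcal P(K)$ satisfies*
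$$\limsup_{m\to\infty}\ r_m^{-1}\,\mathbb E\|\hat f_m-f_\rho\|_\rho^2=\infty .$$

*Proof.* (1) In Proposition 5.3, draw conditionally independent labels $\pm1$ with mean $f_\theta=(s_2/6)^\beta g_\theta$. These can be simulated from $g_\theta(x_t)$. So every estimator has average risk at least $\frac14(s_2/6)^{2\beta}$.

Choose algebraically independent reals $\vartheta_x$, $x\in X_\circ$. Their products $\vartheta_x\vartheta_u$, over unordered pairs with repetition, are linearly independent over $\mathbb Q$. By Kronecker's theorem, for each $\varepsilon>0$ there is $t>0$ with
$$|\cos(t\vartheta_x\vartheta_u)-K_\circ(x,u)|\le\varepsilon\quad\text{for all }x,u\in X_\circ.$$
Identify $x$ with $\sqrt t\,\vartheta_x$. For each $\theta$, the operators $L_K$ and $L_{K_\circ}$ act on a space of fixed finite dimension and differ by at most $\varepsilon$ in norm. Hence $\sigma_l(L_K)\le s_l$ for all $l$ when $\varepsilon$ is small.

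Also, $f_\theta'=(L_K^2)^{\beta/2}g_\theta$ tends to $f_\theta$ uniformly on the support as $\varepsilon\to0$. Labels $\pm1$ with mean $f'_\theta$ therefore give a process in $\mathcal P(K)$, whose sample law tends to the previous one in total variation. Estimators may be clipped to $[-1,1]$, so the risks converge uniformly over estimators. Let $\varepsilon\to0$.

(2) We combine infinitely many finite problems. Let $D_k$ be the total dimension of the $L^2$ spaces of the first $k-1$ problems. Put
$$s^{(k)}_l=s_{D_k+l}/k,\qquad b_k=(2^{-k}s_2^{(k)}/6)^\beta,\qquad e_k=2^{-k}b_k^2.$$
Choose increasing $m_k$ with $r_{m_k}\le e_k/k$. Take the $k$th problem from Proposition 5.3 for $m_k$ and $s^{(k)}$, and place its points in $(\frac1{k+1},\frac1k)$. Interpolate its kernel by products of tent functions with disjoint supports in that interval. The resulting kernels have disjoint supports and are bounded by $1/k$, so their sum $K$ is continuous.

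Run all the chains independently. At each time, independently, observe the $k$th with probability $2^{-k}$. The product property gives the required mixing bounds. The operator $L_K$ is the direct sum of the individual operators scaled by $2^{-k}$, so $\sigma_l\le s_l$. Set $y=f_\rho(x)=b_kg_{\theta_k}(x)$ on block $k$. The Prior Condition holds because $|g_{\theta_k}|\le1$.

Let $E_k$ be the contribution of block $k$ to the risk of $\hat f_{m_k}$ after clipping to $[-b_k,b_k]$. Then $E_k\le4e_k$, and $E_k$ is at most the unclipped risk. For independent uniform parameters $\theta_k$, Proposition 5.3(ii) shows that the mean of $E_k$ is at least $e_k/4$. As in the individual lower bounds of [6, Chapter 3], the reverse Fatou lemma gives a parameter sequence with $\limsup E_k/e_k\ge1/4$. Since $e_k/r_{m_k}\ge k$, the result follows. □

### 5.2 Geometric mixing

In this subsection $a_k=a_0e^{-\gamma k}$ with $a_0,\gamma>0$. The sets used above are very large. A different construction shows that the obstruction is already present in dimension proportional to $m$.

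**Proposition 5.5.** *Let $s_l\equiv1$. There is $C=C(a_0,\gamma)$ such that, for each $m$, some symmetric kernel on $\{0,1\}^d$ with $d\le Cm$ has $\mathcal R_m(K)\ge32^{-\beta}/4$.*

*Proof.* Choose $n=O(m)$ such that $\varepsilon=2^{4m-n/2}$ and $\delta=8m^2\varepsilon$ satisfy $12\delta\le\min\{1,a_{2m}\}$. Let $\xi_t$, $t\in\mathbb Z$, be independent and uniform in $\mathbb F_2^n$. Given them, draw the $\zeta_t$ independently and uniformly from $\{\xi_i:|i-t|<m\}^\perp$.

*Mixing.* The sequence $(\xi_t,\zeta_t)$ is stationary, and $\alpha_k=0$ for $k\ge2m$. It suffices to prove $\alpha_1\le12\delta$.

Cut between times 0 and 1. We need only consider the window of variables $\xi_i$ with $-2m<i\le2m$ and $\zeta_j$ with $-m<j\le m$. Indeed, the rest of each side is generated from that side of the window using independent randomness.

Let $\Gamma$ be the set of pairs $(i,j)$ in the window with $|i-j|<m$, so $|\Gamma|\le4m^2$. For $\Gamma'\subset\Gamma$ put
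$$D_{\Gamma'}=\prod_{(i,j)\in\Gamma'}(1+\chi_{ij}),\qquad\chi_{ij}=(-1)^{\xi_i\cdot\zeta_j}.$$
The density of the window with respect to the uniform law is at most $D_\Gamma$.

Let $(i,j)\in\Gamma\setminus\Gamma'$. Let $u=1$ or, if $(i,j)$ crosses the cut, let $u$ be the indicator of a past–future rectangle. We claim that
$$\Big|\int u\,\chi_{ij}D_{\Gamma'}\Big|\le\varepsilon\int D_{\Gamma''}, \tag{5.1}$$
where $\Gamma''$ consists of the pairs in $\Gamma'$ involving neither $\xi_i$ nor $\zeta_j$. To see this, fix all the other variables. The integrand is $D_{\Gamma''}\chi_{ij}$ times a function of $\xi_i$ and a function of $\zeta_j$, each bounded by $2^{2m}$. The kernel $(-1)^{\xi\cdot\zeta}$ has operator norm $2^{-n/2}$ under the uniform law (Lindsey's lemma; see [1]), which gives (5.1).

Induction with $u=1$ gives $\int D_{\Gamma'}\le(1+\varepsilon)^{|\Gamma'|}\le1+\delta$. So $D_\Gamma$ is within $\delta$ of the true density in $L^1$. By (5.1), deleting all crossing pairs changes the mass of a rectangle by at most $\delta$. What remains is a product measure with total mass within $2\delta$ of 1. The true law is thus within $4\delta$ of a product probability on every rectangle, and $\alpha_1\le12\delta$.

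*Learning problem.* The parameters are a matrix $M\in\mathbb F_2^{n\times n}$ and a bit $b$. With independent fair bits $\tau_t,w_t$, put
$$x_t=(0,\xi_t,M^\top\xi_t+w_t\xi_t)\ \text{ if }\tau_t=0,\qquad x_t=(1,\zeta_t,M\zeta_t)\ \text{ if }\tau_t=1.$$
Let $K$ be symmetric, zero between points of equal type, and otherwise given by
$$K\big((0,\xi,u),(1,\zeta,v)\big)=\mathbf 1\{\xi\cdot\zeta=1\}(-1)^{u\cdot\zeta+\xi\cdot v}.$$
On the support this equals $\mathbf 1\{\xi\cdot\zeta=1\}(-1)^w$.

Put $g=(-1)^w\mathbf 1\{\tau=0,\xi\ne0\}$ and $g'=\mathbf 1\{\tau=1,\zeta\ne0\}$. The law of $\zeta_t$ is invariant under invertible linear maps and gives zero mass at most $2^{2m-n}\le\frac12$. Therefore $L_Kg=g'/4$ and $L_Kg'=cg$, with $c\ge1/8$ independent of the parameters. So $y=(-1)^b(c/4)^{\beta/2}g(x)$ satisfies the Prior Condition.

Take $M,b$ uniform. With probability at least $1/4$, an independent test point $x_*$ has type 0 and $\xi_*\notin\operatorname{span}(\xi_1,\dots,\xi_m)$. In that case choose a linear projection $E^\top$ onto this span with $E^\top\xi_*=0$. Since $\xi_i\cdot\zeta_j=0$ for $1\le i,j\le m$, we have $E\zeta_j=0$ for these $j$. The measure preserving change
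$$(M,b,w_1,\dots,w_m)\mapsto(M+E,b+1,w_1+1,\dots,w_m+1)$$
fixes the sample and $x_*$, but reverses the test label. The average risk is at least $\frac14(c/4)^\beta$. □

**Proposition 5.6.** *If $s_l=l^{-\nu}$ with $\nu>1/2$, then for some $c>0$ and all large $m$,*
$$\bar{\mathcal R}_m\ge c\Big(\frac{\log m}m\Big)^{\frac{2\nu\beta}{2\nu\beta+1}}.$$

*Proof.* Let $n\asymp(m/\log m)^{1/(2\nu\beta+1)}$ be a power of two. Let $\mu=n^{-\kappa}$, with fixed $0<\kappa<\min\{\nu-\frac12,2\nu\beta\}$. Give each of $1,\dots,n$ mass $\mu/n$, and give 0 the remaining mass.

On $\{1,\dots,n\}$ let $K$ be $n^{1/2-\nu}/\mu$ times a Hadamard matrix, and let it be zero elsewhere. Its $n$ nonzero singular values equal $n^{-\nu}$. Put $y=0$ at 0. At $i\ge1$ use labels $\pm1$ with mean $\theta_i\delta$, where $\theta_i=\pm1$ and $\delta=n^{-\nu\beta}\mu^{-1/2}\to0$. The Prior Condition holds.

Let $\ell=\lfloor\gamma^{-1}\log(a_0/(2\mu))\rfloor\asymp\log m$. Mark times independently with probability $\mu'$, where $(1-\mu')^\ell=1-\mu$. To each marked time attach an independent draw from $\rho(\cdot\,|\,x\ne0)$. Let $z_t$ be the latest such draw in $(t-\ell,t]$, or $(0,0)$ if there is none.

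This sequence is stationary with marginal $\rho$, and $\bar\alpha_k=0$ for $k\ge\ell$. Deleting the marks before a cut changes the future with probability at most $\mu$. So $\bar\alpha_k\le2\mu\le a_k$ for $k<\ell$.

The expected number of draws at $i$ that can affect the sample is $O(m\mu/(\ell n))$. Reversing $\theta_i$ therefore costs Kullback–Leibler divergence $O(m\mu\delta^2/(\ell n))=O(1)$. Assouad's lemma [14, Theorem 2.12] states that, when neighboring sign vectors have bounded divergence, every estimator misses a fixed fraction of the signs in expectation for some $\theta$. The risk is thus at least $c\mu\delta^2=cn^{-2\nu\beta}$. □

## 6 Learnability and learning rates

We now combine the upper and lower bounds.

**Theorem 6.1.** *Let $\beta>0$, let $s_l\in(0,1]$ be non-increasing, and let $a_k>0$ tend to zero. Then*
$$\lim_{m\to\infty}\mathcal R_m=0\quad\Longleftrightarrow\quad\sum_ls_l<\infty .$$

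(1) *If the sum is finite, the risk of the network (1.1) tends to zero uniformly over all kernels $K$ and all processes in $\mathcal P(K)$, for $\lambda$ depending only on $m,s,a,\beta$.*

(2) *If the sum is infinite, $\mathcal R_m\ge\frac14(s_2/6)^{2\beta}$ for every $m$.*

(3) *In both cases $\bar{\mathcal R}_m\to0$.*

*Proof.* Part (2) is Theorem 5.4(1). For (1), put
$$\delta_m=\min_{1\le q\le m}\Big(\frac qm+\Big(1+\sum_ls_l\Big)a_q^{1/3}\Big),$$
which tends to zero. Let $\beta'=\min\{\beta,2\}$. For large $m$, Theorem 4.1 with $\lambda=\delta_m^{1/(4+\beta')}$ bounds the risk by $C\delta_m^{\beta'/(4+\beta')}$. For (3), use $\delta_m=\min_{q\le m}(q/m+a_q)$ instead. □

**Theorem 6.2.** *Let $a_k=a_0e^{-\gamma k}$, $s_l=l^{-\nu}$ with $\nu>1/2$, and $1-\frac1{2\nu}<\beta\le2$. Then*
$$\bar{\mathcal R}_m\asymp\Big(\frac{\log m}m\Big)^{\frac{2\nu\beta}{2\nu\beta+1}},\qquad
\mathcal R_m\asymp\begin{cases}\bar{\mathcal R}_m&\text{if }\nu>1,\\ 1&\text{if }\nu\le1.\end{cases}$$
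*The vanishing rates are attained by (1.1) with $\lambda=(\log m/m)^{2\nu/(2\nu\beta+1)}$.*

*Proof.* We have $\mathcal N(\lambda)\le C\lambda^{-1/(2\nu)}$. Since $2\nu<2\nu\beta+1$, the stated $\lambda$ is admissible in Theorem 4.2 for large $m$. Condition (3.1) holds uniformly over the class under absolute regularity, and under α-mixing when $\nu>1$. This gives the vanishing upper bounds. The zero estimator gives $\mathcal R_m\le1$. The lower bounds are Proposition 5.6 and Theorem 5.4(1). □

**Theorem 6.3.** *Let $a_k=a_0e^{-\gamma k}$ and fix $0<\eta<32^{-\beta}/4$. In the definition of $\mathcal R_m$, replace the constraints $\sigma_l\le s_l$ by $\sum\sigma_l\le\Lambda_0$. Then the least $m$ with $\mathcal R_m\le\eta$ is of order $\log\Lambda_0$ as $\Lambda_0\to\infty$.*

*Proof.* In Theorem 4.1 fix a small $\lambda$. Take $q=O(\log\Lambda_0)$ to make $\Lambda_0a_q^{1/3}$ small, and let $m$ be a large constant multiple of $q$. This gives the upper bound.

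The operators in Proposition 5.5 have rank at most $2^{Cm}$ and Hilbert–Schmidt norm at most 1. Their trace norm is therefore at most $2^{Cm/2}$, which gives the lower bound. □

**Remark 6.4.** Every trace class kernel satisfies $\mathcal N(\lambda)\le1+\Lambda\lambda^{-1/2}$. Under geometric α-mixing, Theorem 4.2 therefore gives, up to logarithms, an error $\|f_{\mathbf z}-f_\rho\|_\rho$ of order $m^{-\beta/2}$ for $\beta\le\frac12$ and $m^{-\beta/(2\beta+1)}$ for $\frac12<\beta\le2$. For $\beta<\frac32$ this improves the rate $m^{-\beta/4}$ of [13], and it does not need the Kernel Condition. For $\nu>1$, the exponent in Theorem 6.2 is the one known for independent samples under that condition [5, 8].

Our upper bounds assume bounded outputs, whereas [13] allows a moment condition. For polynomial mixing, Theorem 4.1 gives a polynomial rate that we do not claim is sharp. The lower bounds use discrete marginal distributions.
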